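# The guaranteed gain of covariance shrinkage for high dimensional dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear shrinkage of the sample covariance matrix relies on an estimate of the optimal intensity. We ask what fraction of the optimal risk reduction survives this estimation, for weakly dependent Gaussian data with arbitrary cross-dependence. The plug-in rule with a consistent long run variance estimator is never asymptotically harmful, but the fraction it guarantees is exactly zero. With a fixed bandwidth, and in particular in the form designed for independent data, it can be harmful. The largest fraction that any rule can guarantee is $(\sqrt5-1)/2$, provided the sample size is at most of the order of the dimension. We give an explicit rule that attains it.

*AMS subject classification:* 62H12; 62C20; 62M10

*Keywords:* Sample covariance matrix; Shrinkage; Weak dependence; Second order minimaxity

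## 1. Introduction

Covariance shrinkage replaces the sample covariance matrix by a convex combination of that matrix and a simple target. The best constant weight on the target, the oracle intensity $\alpha_0$, lowers the mean square error. In practice the weight is estimated from the same data. This paper determines how much of the oracle's gain can be kept.

Ledoit and Wolf [10] showed that the plug-in intensity matches the oracle to first order for iid data, under assumptions that exclude a pervasive factor. Bodnar et al. [5] give almost sure results. Sancetta [12] allowed for time series dependence and unrestricted cross-dependence by using a kernel variance estimator, and reported simulations in which ignoring the dependence often costs little. Bartz and Müller proved consistency for general covariance structures [2] and reduced the finite sample bias of Sancetta's estimator [3].

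Consistency does not settle our question. The oracle reduces the risk by a fraction of about $\alpha_0$, and strong cross-dependence forces $\alpha_0\to0$. The relative error in [12, Theorem 1(3)] is $o_p(\alpha_0^{1/2})$, and that in [1, Theorem 2(ii)] is $o(1)$. Both may exceed the whole gain, so even its sign is left open. The theory of Stein estimation does give a sign (Bock [4], Hansen [8]), but for the plug-in intensity it requires that no direction carry more than a quarter of the noise. A single persistent factor can violate this.

We show that for Gaussian data no such requirement is needed. The estimated noise level is correlated with the sample covariance, and this correlation completes a square in the risk expansion. The square can vanish, so the plug-in rule may gain nothing. A modification always keeps about 61.8% of the oracle's gain, and no rule can guarantee more. To our knowledge, this question has not been considered before. Our tools are classical: Stein's integration by parts [13], and Bayesian bounds of the type used by Levit [11] and Gill and Levit [7].

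Section 2 states the problem and the results. Section 3 evaluates the rules in a one factor model. Section 4 contains the proofs.

We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. For matrices, $\langle A,B\rangle=\operatorname{tr}(AB')$, $\|A\|$ is the Frobenius norm, and $\|A\|_{op}$ is the operator norm.

## 2. Estimation of the shrinkage intensity

Let $Y_1,\dots,Y_T$ be mean zero vectors in $\mathbb R^N$ with common covariance $\Sigma$, and let $\hat\Sigma=T^{-1}\sum_tY_tY_t'$. Limits are taken as $T\to\infty$ along a given sequence $N=N_T\to\infty$, whose rate is arbitrary unless stated. The target is $\hat F=\Pi\hat\Sigma$, where $\Pi$ is a given orthogonal projection on the symmetric matrices. Put $F=\Pi\Sigma$ and
$$X=\hat\Sigma-\hat F,\qquad \Delta=\Sigma-F,\qquad Z=X-\Delta,$$
$$D=\|\Delta\|^2,\qquad V=\mathbb E\|\hat\Sigma-\Sigma\|^2,\qquad U=\operatorname{Var}\langle e,\hat\Sigma\rangle,$$
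where $e=\Delta/\|\Delta\|$, with $e=0$ if $\Delta=0$. Thus $U\le V$ is the part of the noise that lies in the direction of shrinkage.

A *rule* is a sequence of statistics $a=a_T$ with values in $[0,1]$. Its gain is
$$G(a):=V-\mathbb E\|a\hat F+(1-a)\hat\Sigma-\Sigma\|^2=\mathbb E\left[2a\langle X,Z\rangle-a^2\|X\|^2\right].\tag{1}$$
With $V_0=\mathbb E\|Z\|^2$, the best constant is $\alpha_0=V_0/(V_0+D)$, and $G(\alpha_0)=V_0^2/(V_0+D)$.

**Definition 1.** The efficiency of a rule is $\operatorname{Eff}(a)=G(a)/G(\alpha_0)$.

Negative efficiency means that shrinkage does worse than the sample covariance. The quantity $1-\operatorname{Eff}$ is the analogue of the relative savings loss of Efron and Morris [6].

Let $\xi_t=Y_tY_t'-\hat\Sigma$, and let $k_{st}=(1-|s-t|/b)\vee0$ be the Bartlett weights with bandwidth $b\ge1$. Define the nonnegative statistics
$$\hat V=\frac1{T^2}\sum_{s,t}k_{st}\langle\xi_s,\xi_t\rangle,\qquad \hat U=\frac1{T^2\|X\|^2}\sum_{s,t}k_{st}\langle X,\xi_s\rangle\langle X,\xi_t\rangle .$$
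Sancetta's rule, truncated at one, is
$$\hat\alpha=1\wedge\frac{\hat V}{\|X\|^2}.$$
For $b=1$ and a target proportional to the identity, it is the rule of Ledoit and Wolf. We propose
$$\alpha^*=\left(1\wedge\frac{\rho^2\hat V+2\rho\hat U}{\|X\|^2}\right)\vee\left(\hat\alpha-\frac{\ell}{T}\right),\qquad \rho=\frac{\sqrt5-1}2,\tag{2}$$
where $\ell=\log(N\wedge T)$. When $X=0$ the value of a rule is immaterial.

We use the following conditions, which are discussed in Section 2.2.

**Condition 1.** The matrices in the range of $\Pi$ vanish outside a set $\mathcal E$ of entries with $\#\mathcal E=o(N^2)$.

**Condition 2.** $Y_1,\dots,Y_T$ are jointly Gaussian, and $\Gamma_{st}=\mathbb EY_sY_t'$ satisfies:

1. $\Gamma_{tt}=\Sigma$ for all $t$;
2. $\max_{i,j}|\Gamma_{st,ij}|\le\vartheta_{|s-t|}$ for a summable sequence $\vartheta$ that does not depend on $T$;
3. $V\gtrsim N^2/T$.

**Condition 3.** $b\to\infty$ and $b=o(T^{1/2})$.

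**Theorem 1.** *Under Conditions 1–3:*

1. $\operatorname{Eff}(\hat\alpha)\ge(1-2U/V)^2-o(1)$, *and* $\operatorname{Eff}(\hat\alpha)\to1$ *if* $D=o(N^2)$;
2. $\operatorname{Eff}(\alpha^*)\ge\rho-o(1)$, *and* $\operatorname{Eff}(\alpha^*)\to1$ *if* $D\log N=o(N^2)$.

The next result shows that the worst case bounds $0$ and $\rho$ are sharp.

**Definition 2.** The guarantee of a rule is $\operatorname{Guar}(a)=\inf\liminf_T\operatorname{Eff}(a)$, where the infimum is over all sequences of laws satisfying Condition 2. A rule is *stable* if $\mathbb E(Ta)=O(1)$ and $\operatorname{Var}(Ta)\to0$ along every such sequence of stationary laws with $D\asymp N^2$.

**Theorem 2.** *Suppose Condition 1 holds.*

1. *Under Condition 3,* $\operatorname{Guar}(\hat\alpha)=0$.
2. *If $b$ is fixed,* $\operatorname{Guar}(\hat\alpha)\le-1/3$.
3. *If $T\lesssim N$, every rule has* $\operatorname{Guar}(a)\le\rho$. *Hence, with $b$ as in Condition 3,*
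$$\max_a\operatorname{Guar}(a)=\operatorname{Guar}(\alpha^*)=\frac{\sqrt5-1}{2}.$$

*If the infimum in Definition 2 is restricted to stationary laws, parts 1 and 2 remain true, and part 3 remains true among stable rules. Both $\hat\alpha$ and $\alpha^*$ are stable.*

### 2.1. Remarks on Theorems 1 and 2

When $\alpha_0\to0$, the proof gives
$$\operatorname{Eff}(\hat\alpha)=1-\frac{4U}V+\frac{2K}{V^2}+o(1),\qquad K=\mathbb E\left[\|\hat\Sigma-\Sigma\|^2\langle\Delta,Z\rangle\right].\tag{3}$$
The first two terms are those of a Gaussian location problem, and explain the threshold of one quarter in [4,8]. The third appears because an overestimated factor variance also inflates $\hat V$. We prove that $K\ge2U^2-o(V^2)$, which is exactly what is needed to complete the square.

Rescaling $\hat\alpha$ achieves little. In the limiting model used for Theorem 2(1), the intensity $1\wedge(c\hat V/\|X\|^2)$ has efficiency $c-c^2$ by (10) below. So $c=1$ is the largest harmless multiple, and no multiple guarantees more than $1/4$. The rule (2) gives a *positive* weight to $\hat U$, whereas the familiar James–Stein correction of the dimension subtracts twice the directional variance.

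Theorem 2(2) qualifies the robustness to dependence suggested in [12]. In the example behind it, a fixed bandwidth gives a smaller intensity than the oracle. Every constant in $(0,\alpha_0)$ improves on $\hat\Sigma$, but this estimated intensity does not.

All losses of efficiency for $\hat\alpha$ under Condition 3 occur when $D\asymp N^2$, the case of a pervasive factor. There the oracle's gain is a fraction of order $1/T$ of the risk, so the results are of second order. The optimality in Theorem 2 concerns the choice of intensity, and not estimators of other forms.

### 2.2. Remarks on the technical conditions

#### 2.2.1. Condition 1

This is a version of Condition 1(2) in [12] for linear targets. It covers multiples of the identity, the diagonal of $\hat\Sigma$, and block diagonal targets with blocks of size $o(N)$. No condition is placed on $D$.

#### 2.2.2. Condition 2

Gaussianity is a real restriction relative to [12], and is the source of the inequality for $K$. Part 2 asks for less decay than Condition 2 of [12]. For part 3, Wick's formula gives
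$$T^2V=\sum_{s,t}\left[(\operatorname{tr}\Gamma_{st})^2+\operatorname{tr}\Gamma_{st}^2\right].$$
For a stationary process with spectral measure $\mu$,
$$\sum_{s,t}\operatorname{tr}\Gamma_{st}^2=\iint\Big|\sum_te^{it(\omega+\omega')}\Big|^2\operatorname{tr}\{\mu(d\omega)\mu(d\omega')\}\ge0,$$
so part 3 holds as soon as $\operatorname{tr}\Sigma\gtrsim N$.

The bound for arbitrary rules in Theorem 2(3) uses a factor that is constant over blocks of time. We do not claim it for unstable rules when only stationary laws are allowed.

#### 2.2.3. Condition 3

This is the bandwidth condition of [12], and the Bartlett kernel is the one used in its simulations.

## 3. A one factor study

Let $\mathbf 1$ be the vector of ones, $J=\mathbf 1\mathbf 1'$ and $P=I-J/N$. Consider
$$Y_t=\phi_t\mathbf 1+\varepsilon_t,\tag{4}$$
where the $\varepsilon_t$ are iid $N(0,P)$. The factor $\phi$ is an independent centred Gaussian sequence with $T\times T$ covariance matrix $\Phi$. We assume that $\Phi_{tt}=\lambda$ is bounded away from zero, and that $|\Phi_{st}|$ is bounded by a fixed summable function of $|s-t|$. Set
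$$m_j=T^{-1}\operatorname{tr}\Phi^j,\qquad v=1+2\lambda+2m_2,\qquad d=\lambda m_3-m_2^2\ge0 .$$

**Proposition 1.** *Model (4) satisfies Condition 2. Under Conditions 1 and 3,*
$$\operatorname{Eff}(\hat\alpha)=\frac{(1+2\lambda-2m_2)^2+8\lambda m_2+16d}{v^2}+o(1),$$
$$\operatorname{Eff}(\alpha^*)=\rho+\frac{8\rho^2\lambda m_2+16(1+\rho)d}{v^2}+o(1).$$
*If instead $b=1$,*
$$\operatorname{Eff}(\hat\alpha)=\frac{(1+2\lambda)^2-4\lambda^4-4m_2(1-2\lambda^2)}{v^2}+o(1).$$

We consider two kinds of factor. A *block factor* is constant on consecutive blocks of length $L$ and independent across blocks. In the limit it has $m_2=L\lambda^2$ and $d=0$. An AR(1) factor with coefficient $r$ has $m_2=L\lambda^2$ and $d=\lambda^4(L^2-1)/2$, where $L=(1+r^2)/(1-r^2)$. Table 1 evaluates the formulas at $\lambda=1/3$, which corresponds to pairwise correlation $1/4$.

**Table 1.** Limiting efficiencies from Proposition 1.

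| Factor | $U/V$ | $\hat\alpha$, $b=1$ | $\hat\alpha$, $b\to\infty$ | $\alpha^*$ |
|---|---|---|---|---|
| iid | 0.12 | 0.67 | 0.67 | 0.65 |
| AR(1), $r=0.8$ | 0.38 | 0.16 | 0.52 | 1.13 |
| AR(1), $r=0.9$ | 0.56 | −0.04 | 0.83 | 1.70 |
| Block, $L=5$ | 0.40 | 0.13 | 0.23 | 0.69 |
| Block, $L=10$ | 0.57 | −0.05 | 0.22 | 0.69 |
| Block, $L=20$ | 0.73 | −0.11 | 0.37 | 0.68 |

Values above one are possible because the oracle is restricted to constants. The third row shows that the Ledoit–Wolf rule can be harmful for a Gaussian VAR(1).

A loss of similar size is visible in Table 1 of [12]. The oracle's gain there can be approximated from the risks reported for intensities $0$ and $1$. For $b=5$, the resulting efficiencies lie between 0.63 and 0.70 in all four designs with equicorrelated innovations. They are about 0.9 in the two diagonal designs with $N=160$. This comparison is only suggestive, since those designs differ from (4) and have $T=40$.

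## 4. Asymptotics for the gain

**Notation 1.** We write $x=O_*(r)$, or $x=o_*(r)$, if $\|x\|/r$ is bounded, or tends to zero, in $L_p$ for every finite $p$. These symbols multiply in the usual way. A quantity that is both $O_*(r)$ and $o_p(r)$ is $o_*(r)$. If the entries of $x$ are Gaussian polynomials of bounded degree, it suffices to check $p=2$, because all $L_p$ norms of such polynomials are equivalent [9, Chapter 5].

Let $Q=\mathrm{Id}-\Pi$. Write the stacked data as $\Omega^{1/2}g$, where $\Omega=(\Gamma_{st})$ and $g$ is standard Gaussian. For symmetric $A$ put
$$B_A=T^{-1}\Omega^{1/2}(I_T\otimes A)\Omega^{1/2}.$$
Then $\langle A,\hat\Sigma\rangle=g'B_Ag$ and $\operatorname{tr}B_A=\langle A,\Sigma\rangle$. Define self-adjoint operators $\mathcal C,\mathcal K$ on the symmetric matrices by
$$\begin{aligned}\langle A,\mathcal CA\rangle&=\mathbb E\langle A,\hat\Sigma-\Sigma\rangle^2=2\operatorname{tr}B_A^2,\\ \langle A,\mathcal KA\rangle&=\mathbb E\left[\langle A,\hat\Sigma-\Sigma\rangle^2\langle\Delta,Z\rangle\right]=8\operatorname{tr}(B_A^2B_\Delta).\end{aligned}\tag{5}$$
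Thus $V=\operatorname{tr}\mathcal C$, $U=\langle e,\mathcal Ce\rangle$ and $K=\operatorname{tr}\mathcal K$. Put $K_e=\langle e,\mathcal Ke\rangle$.

We first collect orders of magnitude.

**Lemma 1.** *Under Conditions 1 and 2,*
$$V\asymp N^2/T,\quad V_0/V\to1,\quad \|F\|=o(N),\quad Z=O_*(V^{1/2}),\quad \|B_\Delta\|_{op}\lesssim V,\quad\|B_F\|_{op}=o(V).$$
*If $D=o(N^2)$, then also $\|\mathcal C\|_{op}=o(V)$, $\|B_\Delta\|_{op}=o(V)$ and $\|Z\|^2=V+o_*(V)$.*

**Proof.** Wick's formula gives $\operatorname{Var}\hat\Sigma_{ij}\le2T^{-2}\sum_{s,t}\vartheta_{|s-t|}^2\lesssim1/T$. Condition 1 gives $\|\Pi A\|^2\le\sum_{\mathcal E}A_{ij}^2$. Applying this to $\Sigma$ and to $\hat\Sigma-\Sigma$ proves the first four claims.

Since $\|\Gamma_{st}\|_{op}\le\|\Sigma\|\wedge N\vartheta_{|s-t|}$,
$$\|\Omega\|_{op}\le2\sum_{r\ge0}\left(\|\Sigma\|\wedge N\vartheta_r\right).$$
This is $O(N)$. By dominated convergence it is $o(N)$ when $\|\Sigma\|^2=D+\|F\|^2=o(N^2)$. The operator norm bounds now follow from $\|\Delta\|\le\|\Sigma\|\lesssim N$ and
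$$\|B_A\|_{op}\le\|\Omega\|_{op}\|A\|/T,\qquad \operatorname{tr}B_A^2\le\|\Omega\|_{op}^2\|A\|^2/T.$$

Finally, the gradient of $\|Z\|$ with respect to $g$ is $2B_Ag$ with $A=Z/\|Z\|$. Its squared length is at most $4\|\Omega\|_{op}\operatorname{tr}\hat\Sigma/T$. If $D=o(N^2)$, the Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|=o(V)$, and the last claim follows. □

The next lemma completes the square.

**Lemma 2.** *Under Conditions 1 and 2, $|K|\vee|K_e|\le4\|B_\Delta\|_{op}V$. If $D\asymp N^2$, then*
$$K\ge K_e-o(V^2),\qquad K_e\ge2U^2-o(V^2).$$

**Proof.** By (5), $|\langle A,\mathcal KA\rangle|\le4\|B_\Delta\|_{op}\langle A,\mathcal CA\rangle$, which gives the first claim. Since $B_\Delta=B_\Sigma-B_F$ and $B_\Sigma$ is positive semidefinite, we also have
$$\langle A,\mathcal KA\rangle\ge-4\|B_F\|_{op}\langle A,\mathcal CA\rangle.$$
Summing over an orthonormal basis of the complement of $e$ gives $K-K_e\ge-o(V^2)$.

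Next, $\operatorname{tr}B_\Delta=D$, $\operatorname{tr}B_\Delta^2=DU/2$ and $\operatorname{tr}B_\Delta^3=DK_e/8$. Hence
$$\frac D8\,(K_e-2U^2)=\operatorname{tr}\left[B_\Delta\left(B_\Delta-\tfrac U2I\right)^2\right].$$
Let $|F|=(F^2)^{1/2}$. Both $B_{|F|}$ and $B_\Delta+B_{|F|}$ are positive semidefinite. The right side is therefore at least
$$-\left\|B_\Delta-\tfrac U2I\right\|_{op}^2\operatorname{tr}B_{|F|}\ge-O(V^2)\|F\|\|\Sigma\|=-o(V^2N^2).\qquad\square$$

The following lemma controls kernel estimators. Only one of its two series needs a constant mean.

**Lemma 3.** *Let $\eta_{ti}$, $t\le T$, $i\le4$, be centred and jointly Gaussian, with $|\mathbb E\eta_{si}\eta_{tj}|\le\theta_{|s-t|}$ and $\theta$ summable. Put $p_t=\eta_{t1}\eta_{t2}$ and $q_t=\eta_{t3}\eta_{t4}$, and suppose $\mathbb Ep_t$ is constant. With bars denoting sample means,*
$$H(p,q):=\frac1T\sum_{s,t}k_{st}(p_s-\bar p)(q_t-\bar q)=\frac1T\sum_{s,t}k_{st}\operatorname{Cov}(p_s,q_t)+O_*(bT^{-1/2}).$$
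*The remainder is uniform over all such arrays with the same $\theta$.*

**Proof.** Let $p^\circ,q^\circ$ be the series centred at their expectations, and let $\mu_t=\mathbb Eq_t-\mathbb E\bar q$, which is bounded. Expand the product
$$(p_s^\circ-\bar p^\circ)(q_t^\circ-\bar q^\circ+\mu_t).$$
Since $\bar p^\circ$ and $\bar q^\circ$ are $O_*(T^{-1/2})$, the terms containing them contribute $O_*(bT^{-1/2})$. The term $T^{-1}\sum_sp_s^\circ\sum_tk_{st}\mu_t$ has mean zero and variance $O(b^2/T)$.

What remains is a weighted sum, over $|h|<b$, of the averages $T^{-1}\sum_sp_s^\circ q_{s+h}^\circ$. Every Wick pairing that contributes to $\operatorname{Cov}(p_s^\circ q_{s+h}^\circ,p_t^\circ q_{t+h}^\circ)$ links the two products. This covariance is therefore
$$O\left(\theta_{|s-t|}+\theta_{|s-t+h|}+\theta_{|s-t-h|}\right).$$
So each average has variance $O(1/T)$, uniformly in $h$. □

For a function $h$ of $g$, let $\partial h$ be its derivative in the direction $B_\Delta g$. In particular,
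$$\partial Y_t=T^{-1}\sum_s\Gamma_{ts}\Delta Y_s.$$
Since $\langle\Delta,Z\rangle=g'B_\Delta g-\operatorname{tr}B_\Delta$, Gaussian integration by parts gives
$$\mathbb E\left[h\langle\Delta,Z\rangle\right]=\mathbb E\,\partial h\tag{6}$$
whenever $h$ is locally Lipschitz with a gradient of polynomial growth.

With $\zeta_t=Y_tY_t'-\Sigma$, define
$$\hat{\mathcal C}=\frac1{T^2}\sum_{s,t}k_{st}\,\xi_s\otimes\xi_t,\qquad \mathcal C_b=\frac1{T^2}\sum_{s,t}k_{st}\mathbb E[\zeta_s\otimes\zeta_t],$$
$$\mathcal K_b=\frac1{T^2}\sum_{s,t}k_{st}\mathbb E\left[\langle\Delta,\hat\Sigma-\Sigma\rangle\,\zeta_s\otimes\zeta_t\right].$$
Then $\hat V=\operatorname{tr}\hat{\mathcal C}$ and $\hat U=\langle X,\hat{\mathcal C}X\rangle/\|X\|^2$. Put $V_b=\operatorname{tr}\mathcal C_b$ and $K_b=\operatorname{tr}\mathcal K_b$.

**Lemma 4.** *Suppose Conditions 1 and 2 hold and $b=o(T^{1/2})$. Then $\mathcal C_b=O(V)$, $\mathcal K_b=O(V^2)$ and*
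$$\hat{\mathcal C}=\mathcal C_b+o_*(V),\qquad\partial\hat{\mathcal C}=\mathcal K_b+o_*(V^2),$$
*both in Frobenius norm and for the traces. If $b\to\infty$, the same holds with $\mathcal C,\mathcal K$ in place of $\mathcal C_b,\mathcal K_b$. Moreover, if $D>0$,*
$$\partial X=Q\mathcal C\Delta+o_*(VD^{1/2}).$$

**Proof.** If $D=0$, all derivatives vanish and only the argument for $\hat{\mathcal C}$ is needed. Otherwise put $\delta=N\|\Delta\|/T\lesssim V$. Since $\sum_{i,j}|\Delta_{ij}|\le N\|\Delta\|$, the covariances of the coordinates of $(Y_t,\partial Y_t/\delta)$ are bounded by the summable sequence $\vartheta+\vartheta*\vartheta+\vartheta*\vartheta*\vartheta$, where $\vartheta$ is extended evenly to $\mathbb Z$.

An entry of $\hat{\mathcal C}$ is $H(p,q)/T$, where $p_t$ and $q_t$ are entries of $Y_tY_t'$. Its derivative is $[H(q,\partial p)+H(p,\partial q)]/T$. Each of $\partial p/\delta$ and $\partial q/\delta$ is a sum of two products to which Lemma 3 applies. Also, by (6),
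$$\operatorname{Cov}(\partial p_s,q_t)+\operatorname{Cov}(p_s,\partial q_t)=\mathbb E\left[\langle\Delta,Z\rangle p_s^\circ q_t^\circ\right].$$
Thus the entries of $\mathcal C_b$ and $\mathcal K_b$ are uniformly $O(1/T)$ and $O(\delta/T)$. Those of $\hat{\mathcal C}-\mathcal C_b$ and $\partial\hat{\mathcal C}-\mathcal K_b$ are uniformly $o_*(1/T)$ and $o_*(\delta/T)$. If $b\to\infty$, dominated convergence allows $k_{st}$ to be replaced by one within the same errors. Passing to a trace or a Frobenius norm multiplies these bounds by $N^2$.

Finally, $\mathbb E\,\partial\hat\Sigma=\mathcal C\Delta$ by (6), and each entry of $\partial\hat\Sigma$ has variance $O(\delta^2/T)$. Since $N\delta\asymp VD^{1/2}$, the last claim follows. □

We can now expand the gain.

**Lemma 5.** *Suppose Conditions 1 and 2 hold and $V=o(D)$. Let the rule $a$ agree on $\{\|X\|^2\ge D/4\}$ with a $[0,1]$-valued function $\tilde a$ to which (6) applies. Suppose that*
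$$D\tilde a=\psi+o_*(V),\qquad D\,\partial\tilde a=\chi+o_*(V^2)\tag{7}$$
*for nonrandom $\psi=O(V)$ and $\chi=O(V^2)$. Then*
$$V^2\operatorname{Eff}(a)=2\psi V-\psi^2+2\chi+o(V^2).$$

**Proof.** If $\|X\|^2<D/4$ then $\|Z\|^2>D/4$. This has probability $O((V/D)^p)$ for every $p$. The integrand in (1) is $O_*(D)$, so $G(a)-G(\tilde a)=o(V^2/D)$. By (6),
$$G(\tilde a)=\mathbb E\left[2\tilde a\|Z\|^2+2\partial\tilde a-\tilde a^2\|X\|^2\right].$$
Insert (7), and use $\mathbb E\|Z\|^2\sim V$, $\|X\|^2=D+o_*(D)$ and $G(\alpha_0)\sim V^2/D$. □

**Lemma 6.** *Suppose Conditions 1–3 hold and $V=o(D)$. For fixed $c_1,c_2\ge0$, the rule*
$$a_{c_1,c_2}=1\wedge\frac{c_1\hat V+c_2\hat U}{\|X\|^2}$$
*satisfies the hypotheses of Lemma 5 with*
$$\psi=c_1V+c_2U,\qquad\chi=c_1K+c_2K'-2\psi U,\tag{8}$$
*where $K'=K_e+2\|Q\mathcal Ce\|^2-2U^2\ge K_e$. If instead $b$ is fixed, $\hat\alpha$ satisfies them with*
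$$\psi=V_b,\qquad\chi=K_b-2V_bU.\tag{9}$$

**Proof.** Put $\tilde D=\|X\|^2\vee(D/4)$ and $\tilde U=\langle X,\hat{\mathcal C}X\rangle/\tilde D$. Take $\tilde a=1\wedge[(c_1\hat V+c_2\tilde U)/\tilde D]$, to which (6) applies. By Lemma 4 and $X=\Delta+o_*(D^{1/2})$,
$$\tilde D=D+o_*(D),\qquad\partial\tilde D=2DU+o_*(VD),$$
$$\hat V=V+o_*(V),\qquad \partial\hat V=K+o_*(V^2),\qquad\tilde U=U+o_*(V).$$
Moreover,
$$\partial\tilde U=\frac{2\langle\partial X,\hat{\mathcal C}X\rangle+\langle X,(\partial\hat{\mathcal C})X\rangle-\tilde U\,\partial\tilde D}{\tilde D}=K'+o_*(V^2).$$
The quotient rule gives (8). The truncations in $\tilde D$ and $\tilde a$ do not affect these expansions: they multiply derivatives by indicators that tend to one in probability. The same calculation gives (9). Finally, $\|Q\mathcal Ce\|\ge\langle e,Q\mathcal Ce\rangle=U$. □

Together, Lemmata 5 and 6 give
$$V^2\operatorname{Eff}(a_{c_1,c_2})=2\psi V-\psi^2-4\psi U+2c_1K+2c_2K'+o(V^2),\tag{10}$$
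which contains (3).

**Proof of Theorem 1.** By passing to subsequences, it suffices to treat three cases.

*Case I: $D\asymp N^2$.* Here $V/D\asymp1/T$. By (10) and Lemma 2,
$$V^2\operatorname{Eff}(a_{c_1,c_2})\ge(2c_1-c_1^2)V^2+\{2c_2(1-c_1)-4c_1\}UV+(4c_1-c_2^2)U^2-o(V^2).$$
For $(c_1,c_2)=(1,0)$ the quadratic form is $(V-2U)^2$. For $(c_1,c_2)=(\rho^2,2\rho)$, the identity $1-\rho^2=\rho$ makes the last two coefficients vanish, and the form is $\rho V^2$.

For $\alpha^*$, use
$$\tilde a^*=\tilde a_{\rho^2,2\rho}\vee(\tilde a_{1,0}-\ell/T).$$
Its derivative is almost surely that of one of the two branches. Since $\tilde a_{1,0}=O_*(1/T)$, the second branch is negative with probability tending to one. So $\tilde a^*$ has the same expansions (7) as $\tilde a_{\rho^2,2\rho}$, and $\operatorname{Eff}(\alpha^*)\ge\rho-o(1)$.

The first expansion in (7), with $\mathbb P(\|X\|^2<D/4)=O(T^{-p})$, also shows that both rules are stable.

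*Case II: $V=o(D)$ and $D=o(N^2)$.* By Lemmata 1 and 2, $U=o(V)$ and $K,K'=o(V^2)$. Hence both rules satisfy (7) with $\chi=0$ and $\psi=\tau V$. For $\hat\alpha$ we have $\tau=1$, and for $\alpha^*$,
$$\tau=\rho^2\vee\left(1-\frac{\ell D}{TV}\right).$$
The efficiency is $2\tau-\tau^2+o(1)$. On $[\rho^2,1]$ we have $2\tau-\tau^2\ge\rho$. If $D\log N=o(N^2)$, then $\tau\to1$.

*Case III: $D\lesssim V$.* Here $D=o(N^2)$, so $\operatorname{Var}\langle\Delta,Z\rangle\le\|\mathcal C\|_{op}D=o(V^2)$. By Lemma 1,
$$\langle X,Z\rangle=V+o_*(V),\qquad\|X\|^2=D+V+o_*(V).$$
By Lemma 4, $\hat V=V+o_*(V)$ and $\hat U\le\|\hat{\mathcal C}\|_{op}=o_*(V)$. Since $\ell/T\to0$, both rules equal $V/(V+D)+o_p(1)$. They are bounded and $G(\alpha_0)\asymp V$, so (1) shows that their efficiencies tend to one.

As $(1-2U/V)^2\le1$, the three cases prove the theorem. □

**Proof of Proposition 1.** Put $\nu=N^2/T$ and $\hat\lambda=T^{-1}\sum_t\phi_t^2=\langle J,\hat\Sigma\rangle/N^2$. The decomposition
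$$\zeta_t=(\phi_t^2-\lambda)J+\phi_t(\mathbf 1\varepsilon_t'+\varepsilon_t\mathbf 1')+(\varepsilon_t\varepsilon_t'-P)$$
is orthogonal, so
$$\mathbb E\left[\langle\zeta_s,\zeta_t\rangle\mid\phi\right]=N^2(\phi_s^2-\lambda)(\phi_t^2-\lambda)+1_{\{s=t\}}N(N-1)(2\phi_t^2+1).\tag{11}$$
Hence $V/\nu=v+o(1)$, and Condition 2 holds.

We have $\|\Delta-\lambda J\|=\|P-F\|=o(N)$. Thus $D\sim\lambda^2N^2$ and $\|e-J/N\|\to0$. Since $\mathbb E[\hat\Sigma\mid\phi]=\hat\lambda J+P$, we have $\mathcal CJ=2m_2\nu J$. Therefore
$$U/\nu=2m_2+o(1),\qquad K'=K_e+o(\nu^2).$$

The operators $\mathcal K$ and $\mathcal K_b$ are linear in $\Delta$. The bound $O(N\|\Delta\|/T^2)$ on their entries, from the proof of Lemma 4, holds with any symmetric matrix in place of $\Delta$. At a cost $o(\nu^2)$ we may therefore replace $\langle\Delta,Z\rangle$ by $\lambda N^2(\hat\lambda-\lambda)$. The joint third cumulant of $\phi_r^2,\phi_s^2,\phi_t^2$ is $8\Phi_{rs}\Phi_{st}\Phi_{tr}$. Using (11) we obtain, up to $o(1)$,
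$$\frac{V_b}\nu=1+2\lambda+\frac2T\sum_{s,t}k_{st}\Phi_{st}^2,\qquad\frac{K_b}{\nu^2}=4\lambda m_2+\frac{8\lambda}T\sum_{s,t}k_{st}\Phi_{st}(\Phi^2)_{st},\tag{12}$$
and likewise $K/\nu^2=4\lambda m_2+8\lambda m_3$ and $K_e/\nu^2=8\lambda m_3$.

Substitution in (10) gives the first two formulas, since $\alpha^*$ has the expansion of $a_{\rho^2,2\rho}$ by Case I above. Lemma 5 with (9) and (12) gives the third. □

Below, $\int f$ denotes the average of $f$ over $[-\pi,\pi]$. A stationary factor has spectral density $f$ if $\Phi$ is the Toeplitz matrix $\mathcal T(f)$ with entries $\int f(\omega)e^{i(s-t)\omega}$. For smooth $f$ we have $\lambda=\int f$ and $m_j\to\int f^j$.

**Proof of Theorem 2(1) and (2).** The density $f=(L/2)^{1/2}1_{\{|\omega|\le\pi/L\}}$ has
$$\int f=(2L)^{-1/2},\qquad\int f^2=\tfrac12,\qquad\int f\int f^3=\Big(\int f^2\Big)^2.$$
Take $L$ large and approximate $f$ in $L_3$ by a smooth even nonnegative density. By Proposition 1, the limiting efficiency of $\hat\alpha$ is then arbitrarily close to zero. With Theorem 1, this proves part 1.

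For part 2, take an AR(1) factor with $\int f^2=1$ and $\lambda$ small. Then $|\Phi_{st}|\le\lambda$ and $|(\Phi^2)_{st}|\le1$. Let $T\to\infty$ and then $\lambda\to0$. By (12),
$$V_b/\nu\to1,\qquad K_b/\nu^2\to0,\qquad V/\nu\to3,\qquad U/\nu\to2.$$
By Lemma 5 and (9), the efficiency tends to $(6-1-8)/9=-1/3$. □

**Proof of Theorem 2(3).** We average the gain over a family of models (4) indexed by $\lambda$. All estimates below are uniform for $\lambda$ in a compact subset of $(0,\infty)$.

*Step 1: two families.* Let $S_\lambda$ be the score of the family. We arrange that
$$\hat\lambda-\lambda=\frac{2m(\lambda)}TS_\lambda+r_\lambda,\qquad m(\lambda)=\lim_Tm_2,\tag{13}$$
with a negligible remainder.

For arbitrary rules, use the block factor and let $T$ run through the multiples of $L$. Then $S_\lambda=T(\hat\lambda-\lambda)/(2L\lambda^2)$, so $m(\lambda)=L\lambda^2$ and $r_\lambda=0$.

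For the stationary statement, let $u$ be a smooth even periodic function that vanishes on $[-\pi/L,\pi/L]$ and is positive on the rest of $[-\pi,\pi]$. For $M>0$ take
$$f_\lambda=\frac1{\beta+Mu},$$
where $\beta>0$ is determined by $\int f_\lambda=\lambda$. Then $m=\int f_\lambda^2$, $df_\lambda/d\lambda=f_\lambda^2/m$ and $m'=2\int f_\lambda^3/m$. As $M\to\infty$, $\int(\beta+Mu)^{-j}\to\beta^{-j}/L$ locally uniformly in $\beta$. Hence
$$m(\lambda)\to L\lambda^2,\qquad m'(\lambda)\to2L\lambda\tag{14}$$
locally uniformly.

Fix $M$. By the formula for a Gaussian score, $r_\lambda$ is the centred version of
$$T^{-1}\phi'\Phi^{-1}\left[\Phi^2-\mathcal T(f_\lambda^2)\right]\Phi^{-1}\phi .$$
If $\gamma_j$ are the autocovariances of $\phi$, the matrix $\mathcal T(f_\lambda^2)-\Phi^2$ has entries $\sum_{j\notin[1,T]}\gamma_{s-j}\gamma_{t-j}$. It is positive semidefinite, with trace at most $2\sum_{j\ge1}j\gamma_j^2$. Since $f_\lambda$ is bounded below, $r_\lambda=O_*(1/T)$.

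*Step 2: two limits.* The matrix $W=\hat\Sigma-\hat\lambda J-P$ is a statistic, and $\hat\Sigma-\Sigma=W+(\hat\lambda-\lambda)J$. We claim that
$$\frac{\langle X,J\rangle}{\|X\|}=N+o_*(N),\qquad\frac{\langle X,W\rangle}{\|X\|}=\frac NT\,\frac{1+2\lambda}\lambda+o_*\!\left(\frac NT\right).\tag{15}$$
The first ratio is bounded by $N$, so its expansion follows from $X=\lambda J+o_*(N)$.

For the second, put $z=T^{-1}\sum_t\phi_t\varepsilon_t$ and write the orthogonal decomposition
$$W=(\mathbf 1z'+z\mathbf 1')+\Big(T^{-1}\sum_t\varepsilon_t\varepsilon_t'-P\Big).$$
Given $\phi$, $z$ is $N(0,\hat\lambda P/T)$. Applying Lemma 1 to $\varepsilon$ with zero target, we get $\|W\|^2=(1+2\lambda)\nu+o_*(\nu)$. The entries of $W$ have second moment $O(1/T)$, so $\|\Pi W\|^2=o_*(\nu)$. Since $\langle J,W\rangle=0$,
$$\langle X,W\rangle=\|QW\|^2+\langle QP,W\rangle-\hat\lambda\langle\Pi J,W\rangle .$$
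For nonrandom symmetric $A$, the decomposition of $W$ gives $\mathbb E\langle A,W\rangle^2\lesssim N\|A\|^2/T$. Both $\|QP\|$ and $\|\Pi J\|$ are $o(N)$. The last two terms are therefore $o_*(N^{3/2}T^{-1/2})$, which is $o_*(\nu)$ because $T\lesssim N$.

Now divide by $\|X\|=\lambda N+o_*(N)$. The event $\|X\|<\lambda N/2$ has probability $O(T^{-p})$ for every $p$, and on it the ratio is bounded by $\|W\|$. This proves (15).

*Step 3: the average gain.* Put $h=a\langle X,J\rangle$. By (13),
$$\mathbb E_\lambda\left[h(\hat\lambda-\lambda)\right]=\frac{2m}T\frac{d}{d\lambda}\mathbb E_\lambda h+\mathbb E_\lambda[hr_\lambda].$$
The last term is zero for the block family. For the stationary family and a stable rule it equals
$$\mathbb E\left[(a-\mathbb Ea)\langle X,J\rangle r_\lambda\right]+\mathbb Ea\;\mathbb E\left[(\langle X,J\rangle-\lambda N^2)r_\lambda\right]=o(N^2/T^2).$$

Let $w\ne0$ be smooth with compact support in $(0,\infty)$. Integrate (1) against $w^2\,d\lambda$, and integrate by parts. With
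$$A_\lambda=wW-\frac2T(m'w+2mw')J,$$
we obtain
$$\begin{aligned}\int w^2G(a)\,d\lambda&=\int\mathbb E_\lambda\left[2aw\langle X,A_\lambda\rangle-a^2w^2\|X\|^2\right]d\lambda+o(N^2/T^2)\\&\le\int\mathbb E_\lambda\frac{\langle X,A_\lambda\rangle^2}{\|X\|^2}\,d\lambda+o(N^2/T^2).\end{aligned}$$
The last integral does not involve the rule, and (15) evaluates it. Also,
$$\frac{T^2}{N^2}\,G(\alpha_0)\to\frac{(1+2\lambda+2m)^2}{\lambda^2}.$$
For each $T$, some $\lambda_T$ in the support of $w$ has efficiency at most $\int w^2G(a)\,d\lambda\big/\int w^2G(\alpha_0)\,d\lambda$. The corresponding laws satisfy Condition 2; in the block family, complete the sequence by any block laws for the other values of $T$. Therefore
$$\operatorname{Guar}(a)\le\frac{\int\left[(\lambda^{-1}+2-2m')w-4mw'\right]^2d\lambda}{\int\lambda^{-2}(1+2\lambda+2m)^2w^2\,d\lambda}.\tag{16}$$

*Step 4: the constant.* By (14), we may take $m=L\lambda^2$ in (16) for either family. Put $x=(2L)^{1/2}\lambda$ and $w(\lambda)=\varphi(x)$, and let $L\to\infty$. For every nonzero smooth $\varphi$ with compact support in $(0,\infty)$,
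$$\operatorname{Guar}(a)\le\frac{\int_0^\infty\left[(x^{-1}-2x)\varphi-2x^2\varphi'\right]^2dx}{\int_0^\infty(x^{-1}+x)^2\varphi^2\,dx}.\tag{17}$$
Choose
$$\varphi(x)^2=x^{-3-\rho}\exp\left(-\frac{\rho}{2x^2}\right).$$
Then
$$(x^{-1}-2x)\varphi-2x^2\varphi'=\left[(1-\rho)x^{-1}+(1+\rho)x\right]\varphi .$$
Although this $\varphi$ does not have compact support, (17) holds for it. Indeed, multiply it by a smooth cutoff function of $(\log x)/j$ and let $j\to\infty$. The additional derivative term is $O(x\varphi/j)$, and $\int(x^{-2}+x^2)\varphi^2dx<\infty$.

Under the probability density proportional to $\varphi^2$, the variable $x^{-2}$ is gamma with shape $1+\rho/2$ and rate $\rho/2$. Hence $\mathbb Ex^{-2}=1+2/\rho$ and $\mathbb Ex^2=1$. The right side of (17) is
$$\frac{(1-\rho)^2(1+2/\rho)+2(1-\rho^2)+(1+\rho)^2}{4+2/\rho}=\frac{1+\rho^2}{1+2\rho}=\rho,$$
because $\rho^2+\rho=1$. By Theorem 1(2), $\alpha^*$ attains this bound. □

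## References

[1] D. Bartz, J. Höhne, K.-R. Müller, Multi-target shrinkage, arXiv:1412.2041, 2014.

[2] D. Bartz, K.-R. Müller, Generalizing analytic shrinkage for arbitrary covariance structures, Adv. Neural Inform. Process. Systems 26 (2013) 1869–1877.

[3] D. Bartz, K.-R. Müller, Covariance shrinkage for autocorrelated data, Adv. Neural Inform. Process. Systems 27 (2014).

[4] M.E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975) 209–218.

[5] T. Bodnar, A.K. Gupta, N. Parolya, On the strong convergence of the optimal linear shrinkage estimator for large dimensional covariance matrix, J. Multivariate Anal. 132 (2014) 215–228.

[6] B. Efron, C. Morris, Stein's estimation rule and its competitors: an empirical Bayes approach, J. Amer. Statist. Assoc. 68 (1973) 117–130.

[7] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

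[8] B.E. Hansen, Efficient shrinkage in parametric models, J. Econometrics 190 (2016) 115–132.

[9] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, Cambridge, 1997.

[10] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004) 365–411.

[11] B.Y. Levit, On asymptotic minimax estimates of the second order, Theory Probab. Appl. 25 (1980) 552–568.

[12] A. Sancetta, Sample covariance shrinkage for high dimensional dependent data, J. Multivariate Anal. 99 (2008) 949–967.

[13] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.
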